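\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Cov}{C_{\text{cov-EA}}}
\newcommand{\Cfix}{C_{\text{cov-EA}}^{\text{fix}}}

\begin{document}

\title{An Elementary Proof for Entanglement-Assisted Covert Communication over the Qubit Depolarizing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zlotnick, Bash, and Pereg showed that pre-shared entanglement lets $n$ uses of a qubit depolarizing channel carry on the order of $\sqrt{n}\log n$ covert bits, when the warden holds the first of the two environment qubits. We give an elementary proof of their capacity bound. Phase modulation, CNOT gates, and a Fourier measurement turn the channel into a classical one, which is decoded by counting agreements. No quantum coding theorem, moment estimate for the relative entropy, or resolvability argument is needed. With the rate normalized by the warden's vanishing divergence, as in the original proof, we obtain $3/2$ times the original constant. With the rate normalized by a fixed covertness level, we obtain $3/4$ times that constant. A separate converse shows that both values are exact, so the original bound must be read in the first normalization.
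\end{abstract}

\section{Introduction}
A secure communication system may have to hide more than the content of a message. In covert communication, a warden who monitors the channel should be unable to tell whether anything was sent. This requirement typically limits $n$ channel uses to $O(\sqrt n)$ bits, over both classical channels \cite{BGT,Bloch,WWZ} and classical-quantum channels \cite{Bullock,Wang}.

Entanglement between the sender and the receiver can lift this limit to the order of $\sqrt n\log n$. Gagatsos et al.~\cite{GBB} proved this for bosonic channels. Zlotnick, Bash, and Pereg \cite{ZBP} gave the first finite-dimensional example: the qubit depolarizing channel with parameter $0<q<1$, with a warden who receives the first qubit of the environment. Their main result \cite[Theorem~3]{ZBP} is the covert capacity bound
\begin{align}
\Cov(\mathcal N)\geq \frac{4\sqrt2}{3}\,\frac{(1-q)^2}{(2-q)\sqrt{\eta(\omega_1\|\omega_0)}}\,,
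\label{eq:ZBP}
\end{align}
where $\eta(\omega_1\|\omega_0)$ measures how well the warden distinguishes the two basis inputs. The capacity here is normalized by the warden's actual divergence, which tends to zero (see Section~\ref{sec:capacity}).

To our knowledge, the proof in \cite{ZBP} is the only one in the literature. It applies a second-order bound for position-based coding to the pair
\begin{align}
\ket{\psi_\alpha}_{A_1A}=\sqrt{1-\alpha}\ket{00}+\sqrt\alpha\ket{11}\,.
\label{eq:pair}
\end{align}
Since $\alpha$ vanishes with $n$, this calls for expansions of operator logarithms, of the relative entropy, and of its second and fourth moments. Covertness is then obtained from a resolvability estimate. Recent work on bosonic channels also rests on one-shot quantum coding bounds and second-order expansions \cite{ShenBloch}.

Here, we keep the state \eqref{eq:pair} and replace the rest of the argument. The sender modulates only the phase of each pair. The warden then sees the same product state for every message. The receiver uses an explicit measurement, whose success probability is bounded by averaging a single amplitude. What remains is a classical coding problem, settled by Chebyshev's inequality and the union bound. The argument works whenever $\alpha\to0$ and $n\alpha\to\infty$, and this wider range improves \eqref{eq:ZBP} by a factor of $3/2$.

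The design is borrowed from optical receivers. Phase modulation of entangled pairs was studied by Shi et al.~\cite{SZZ}. Guha \cite{Guha} used a Hadamard transform to turn a pattern of phases into the position of a pulse. Guha, Zhuang, and Bash \cite{GZB} combined these ideas with repetition to reduce entanglement-assisted bosonic communication to a classical channel, and proposed the result for covert use (see also \cite{Cox}). Closest to our receiver is the correlation-to-displacement conversion of \cite{C2D}, which measures the channel outputs and combines the stored systems with weights that depend on the outcomes. The Hadamard receivers in \cite{GZB,C2D} attain the logarithmic gain up to a constant factor. Our contribution is a qubit counterpart that loses nothing in the leading constant and has a short, rigorous analysis.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves achievability, and hence \eqref{eq:ZBP}. Section~\ref{sec:energy} derives the converse from an energy constraint; it is not used in the proof of \eqref{eq:ZBP}. Section~\ref{sec:summary} closes with a discussion.

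\section{Definitions and Channel Model}
\label{sec:model}
\subsection{Notation}
Logarithms are natural (see Remark~\ref{rem:base}), and $f\sim g$ means $f/g\to1$. The Pauli operators are $X$, $Y$, and $Z$. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, and $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$ for the relative entropy. For a state $\sigma>0$ with spectral decomposition $\sigma=\sum_i\lambda_i\Pi_i$, let
\begin{align}
\eta(\rho\|\sigma)=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,
\Tr\big[(\rho-\sigma)\Pi_i(\rho-\sigma)\Pi_j\big]\,,
\label{eq:eta}
\end{align}
where the quotient is read as $1/\lambda_i$ for $i=j$. Each trace is the squared Hilbert--Schmidt norm of $\Pi_i(\rho-\sigma)\Pi_j$, so $\eta(\rho\|\sigma)>0$ if $\rho\neq\sigma$.

\subsection{Channel Model}
The model is Scenario~3 of \cite{ZBP}. Fix $0<q<1$. Alice's qubit $A$ is mapped to three qubits $BE_1E_2$ by the isometry
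\begin{align}
V=\sqrt{1-\tfrac{3q}{4}}\;\Id\otimes\ket{00}
+\sqrt{\tfrac q4}\,\big(X\otimes\ket{01}+Y\otimes\ket{11}+Z\otimes\ket{10}\big)\,.
\label{eq:V}
\end{align}
Bob receives $B$, and the warden, Willie, receives $W=E_1$. The resulting channel $\mathcal N_{A\to BW}$ is used $n$ times without memory. Set
\begin{align}
p=1-\frac q2\,,\qquad r=\frac{1-q}{p}\,,\qquad \kappa=pr^2=\frac{2(1-q)^2}{2-q}\,.
\end{align}

Bob's channel $\mathcal N_{A\to B}$ is depolarizing. It applies a random error $X^xZ^y$, where $(x,y)=(0,0)$ has probability $1-\frac{3q}4$ and each other pair of bits has probability $\frac q4$. Therefore,
\begin{align}
\Pr(x=0)=p\,,\qquad \Ex\big[(-1)^y\,\big|\,x=0\big]=r\,.
\label{eq:errors}
\end{align}

For Willie's channel, tracing out $B$ and $E_2$ gives
\begin{align}
\mathcal N_{A\to W}(\rho)=
\begin{pmatrix} p & w\Tr(Z\rho)\\ w^*\Tr(Z\rho) & q/2\end{pmatrix},
\qquad w=\sqrt{\tfrac q4\big(1-\tfrac{3q}4\big)}-\tfrac{iq}{4}\,.
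\label{eq:Willie}
\end{align}
For $\alpha\in[0,1]$, let $\varphi_\alpha=(1-\alpha)\ketbra{0}+\alpha\ketbra{1}$ and $\omega_\alpha=\mathcal N_{A\to W}(\varphi_\alpha)$. Since $|w|^2=pq/4$, we have $\omega_1\neq\omega_0$ and $\det\omega_0=pq/4>0$. Hence, $\eta\equiv\eta(\omega_1\|\omega_0)$ is finite and positive.

\subsection{Entanglement-Assisted Code}
\begin{definition}
An $(M,n)$ code is specified by a pure state $\Psi_{T_AT_B}$ shared by Alice and Bob, an encoding channel from $T_A$ to $A^n$ for each message $m\in\{1,\ldots,M\}$, and a measurement on $B^nT_B$ whose outcome is Bob's estimate of $m$.
\end{definition}
Willie has no access to $T_A$ or $T_B$. When Alice is silent, the channel input is $\ket0^{\otimes n}$.

\subsection{Reliability and Covertness}
The message is uniformly distributed. Let $P_e^{(n)}$ be the probability that Bob's estimate is wrong, and let $\overline\rho_{W^n}$ be Willie's state averaged over the messages. Covertness is measured by
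\begin{align}
D_n=D(\overline\rho_{W^n}\|\omega_0^{\otimes n})\,.
\end{align}
An $(M,n,\varepsilon,\delta)$ code is an $(M,n)$ code with $P_e^{(n)}\leq\varepsilon$ and $D_n\leq\delta$.

\subsection{Capacity}
\label{sec:capacity}
Two formulations of an achievable rate appear in \cite{ZBP}, and we need to keep them apart.

\begin{definition}[{\cite[Remark~7]{ZBP}}]
\label{def:vanishing}
A rate $L>0$ is \emph{achievable} if there is a sequence of $(M_n,n)$ codes with $P_e^{(n)}\to0$, $0<D_n\to0$, and
\begin{align}
\liminf_{n\to\infty}\frac{\log M_n}{\sqrt{nD_n}\,\log n}\geq L\,.
\end{align}
The supremum of these rates is $\Cov(\mathcal N)$.
\end{definition}

\begin{definition}[{\cite[Definition~2]{ZBP}}]
\label{def:fixed}
A rate $L>0$ is \emph{achievable at a fixed level} if, for all $\varepsilon,\delta>0$ and all large $n$, there is an $(M,n,\varepsilon,\delta)$ code with $\log M\geq L\sqrt{n\delta}\,\log n$. The supremum of these rates is $\Cfix(\mathcal N)$.
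\end{definition}

The two formulations are treated as interchangeable in \cite{ZBP}. The proof of \eqref{eq:ZBP} given there uses Definition~\ref{def:vanishing}: it divides by the actual divergence, which decays polynomially in $n$ \cite[Eqs.~(31)--(36)]{ZBP}.

\section{Results}
\label{sec:results}
Define
\begin{align}
L^*=\kappa\sqrt{\frac2\eta}=2\sqrt2\,\frac{(1-q)^2}{(2-q)\sqrt{\eta(\omega_1\|\omega_0)}}\,.
\end{align}

\begin{theorem}
\label{thm:main}
For the channel \eqref{eq:V} with $0<q<1$ and $W=E_1$,
\begin{align}
\Cov(\mathcal N)\geq L^*\qquad\text{and}\qquad \Cfix(\mathcal N)\geq\tfrac12L^*\,.
\end{align}
\end{theorem}
The right-hand side of \eqref{eq:ZBP} equals $\frac23L^*$, so the first inequality implies the theorem of Zlotnick, Bash, and Pereg.

\begin{theorem}
\label{thm:converse}
For the same channel, both inequalities in Theorem~\ref{thm:main} are equalities.
\end{theorem}
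In particular, Definitions~\ref{def:vanishing} and~\ref{def:fixed} are not equivalent. The bound \eqref{eq:ZBP} holds under the first, for which it was derived, and is false under the second. The $\sqrt n\log n$ scaling holds under both.

\begin{remark}
\label{rem:base}
A change of logarithm base, with $\eta$ expressed in the same unit as $D$, multiplies both sides of each bound by the same factor. One could also read \eqref{eq:ZBP} with binary logarithms while leaving the terms $1/\lambda_i$ of \eqref{eq:eta} unscaled. Compared with natural logarithms, this does not decrease $\eta$, and it multiplies the capacity by $\sqrt{\ln2}>\frac23$. Thus Theorem~\ref{thm:main} implies \eqref{eq:ZBP} in that reading as well.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
\subsection{Proof Idea}
Consider a frame of $N$ pairs \eqref{eq:pair}, with $N$ somewhat smaller than $1/\alpha$. The component in which exactly one pair is in the state $\ket{11}$ has weight close to $N\alpha$, and it is a uniform superposition over the position of that pair. Alice writes a frequency on this superposition, and Bob reads it with a Fourier measurement. He can locate the bit flips beforehand and ignore the affected pairs. Alice repeats each phase $\ell$ times, so that each phase survives in about the same number of pairs. Over $n$ channel uses, about $\kappa n\alpha$ frames are read correctly, and each is worth about $\log(1/\alpha)$ nats.

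\subsection{Phase Coding}
By a \emph{phase gate} we mean a unitary $\ketbra{0}+z\ketbra{1}$ with $|z|=1$.

\begin{lemma}
\label{lem:frame}
Let $0<\alpha<1$, and let $N=K\ell$ with $K,\ell$ positive integers. Using $N$ copies of $\ket{\psi_\alpha}$ and $N$ channel uses, Alice can encode any $s\in\{1,\ldots,K\}$ by phase gates so that Bob recovers it with probability at least
\begin{align}
P_c=\kappa N\alpha\,(1-\alpha)^{N-1}\Big(1-\frac1\ell\Big)\,.
\label{eq:Pc}
\end{align}
\end{lemma}

\begin{proof}
Consider one pair first, with $A_1$ held by Bob. After a phase gate and the error $X^xZ^y$, the state of $A_1B$ is $\sqrt{1-\alpha}\ket{0,x}+(-1)^yz\sqrt\alpha\ket{1,1\oplus x}$. Bob applies a CNOT gate with control $A_1$ and target $B$, and obtains
\begin{align}
\big(\sqrt{1-\alpha}\ket0+(-1)^yz\sqrt\alpha\ket1\big)_{A_1}\otimes\ket{x}_B\,.
\label{eq:cnot}
\end{align}
He then learns $x$ by measuring $B$.

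\emph{Encoding.} Split the $N$ positions into $K$ groups of size $\ell$, and let $u=e^{2\pi i/K}$. To send $s$, Alice uses $z=u^{sk}$ at every position of group $k$.

\emph{Decoding.} Bob treats every pair as above. Let $G_k$ be the set of positions $j$ in group $k$ with $x_j=0$. Let $\ket{e_j}$ be the basis vector of $A_1^N$ with a $1$ at position $j$ and $0$ elsewhere. Define
\begin{align}
\ket{g_k}=\frac1{\sqrt{|G_k|}}\sum_{j\in G_k}\ket{e_j}\,,\qquad
\ket{f_s}=\frac1{\sqrt K}\sum_{k=1}^Ku^{sk}\ket{g_k}\,,
\end{align}
with $\ket{g_k}=0$ if $G_k$ is empty. The nonzero $\ket{g_k}$ are orthonormal, so $\sum_s\ketbra{f_s}=\sum_k\ketbra{g_k}\leq\Id$. Bob measures $A_1^N$ with the operators $\ketbra{f_s}$, assigning the remainder of the identity to the outcome $1$.

\emph{Success probability.} Given $s$ and the errors, $A_1^N$ is in a pure product state $\ket\phi$. By \eqref{eq:cnot}, we have $\braket{e_j}{\phi}=(-1)^{y_j}u^{sk}\sqrt{\alpha(1-\alpha)^{N-1}}$ for $j$ in group $k$. Alice's phases therefore cancel in the amplitude of the correct outcome:
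\begin{align}
\braket{f_s}{\phi}=\sqrt{\frac{\alpha(1-\alpha)^{N-1}}{K}}\;
\sum_{k=1}^K\sum_{j\in G_k}\frac{(-1)^{y_j}}{\sqrt{|G_k|}}\,.
\end{align}
By \eqref{eq:errors}, the inner sum has mean $r\sqrt{|G_k|}$ given $x_1,\ldots,x_N$, and $|G_k|$ is distributed as a binomial variable $S$ with parameters $(\ell,p)$. Hence, the success probability satisfies
\begin{align}
\Ex\big[\,|\braket{f_s}{\phi}|^2\,\big]\geq\big|\,\Ex\braket{f_s}{\phi}\big|^2
=r^2K\alpha(1-\alpha)^{N-1}\big(\Ex\sqrt S\big)^2\,.
\label{eq:jensen}
\end{align}
Finally,
\begin{align}
\operatorname{Var}\sqrt S\leq\Ex\big[(\sqrt S-\sqrt{p\ell})^2\big]\leq\frac{\Ex[(S-p\ell)^2]}{p\ell}=1-p\leq p\,,
\end{align}
so $(\Ex\sqrt S)^2=p\ell-\operatorname{Var}\sqrt S\geq p(\ell-1)$. Substituting this into \eqref{eq:jensen} gives \eqref{eq:Pc}.
\end{proof}

\subsection{Analysis}
Lemma~\ref{lem:frame} provides a classical channel with $K$ symbols, to which we apply Shannon's random coding argument.

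\begin{lemma}
\label{lem:code}
Let $\alpha=\alpha_n$ satisfy $\alpha\to0$ and $n\alpha\to\infty$. There is a sequence of $(M,n)$ codes with shared state $\ket{\psi_\alpha}^{\otimes n}$ such that
\begin{align}
P_e^{(n)}\to0\,,\qquad \log M\sim\kappa n\alpha\log\frac1\alpha\,,
\end{align}
and Willie's state is $\omega_\alpha^{\otimes n}$ for every message.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:frame} on $F=\lfloor n/N\rfloor$ disjoint frames, with
\begin{align}
\ell=\Big\lceil\sqrt{\log(1/\alpha)}\,\Big\rceil\,,\qquad K=\Big\lfloor\frac1{\alpha\ell^2}\Big\rfloor\,,\qquad N=K\ell\,.
\end{align}
Alice sends her remaining $n-FN$ qubits unmodulated. Her reduced state $\varphi_\alpha^{\otimes n}$ is invariant under phase gates, so Willie receives $\omega_\alpha^{\otimes n}$ whatever she encodes.

These parameters satisfy $N\alpha\sim1/\ell\to0$. Therefore,
\begin{align}
\log K\sim\log\frac1\alpha\,,\qquad
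F\sim n\alpha\ell=o\Big(n\alpha\log\frac1\alpha\Big)\,,\qquad
\mu\equiv FP_c\sim\kappa n\alpha\to\infty\,.
\end{align}
Set $t=\lceil\mu-\mu^{2/3}\rceil$ and $M=\lceil4^{-F}K^t\rceil$. Then $\log M\sim\kappa n\alpha\log(1/\alpha)$.

Draw $M$ codewords independently and uniformly from $\{1,\ldots,K\}^F$. Alice sends one symbol per frame. Bob outputs the first message whose codeword agrees with his $F$ outcomes in at least $t$ places, or the message $1$ if there is none.

Given the transmitted codeword, the frames succeed independently, each with probability at least $P_c$. The number of agreements with this codeword thus stochastically dominates a binomial variable of mean $\mu$. By Chebyshev's inequality, it is below $t$ with probability at most $\mu^{-1/3}$. Any other codeword is independent of Bob's outcomes, so it has $t$ or more agreements with probability at most $\binom FtK^{-t}\leq2^FK^{-t}$. The error probability, averaged over codebooks, is therefore at most
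\begin{align}
\mu^{-1/3}+(M-1)2^FK^{-t}\leq\mu^{-1/3}+2^{-F}\to0\,.
\end{align}
Some codebook does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The codes of Lemma~\ref{lem:code} have $D_n=n\,d(\alpha)$, where $d(\alpha)=D(\omega_\alpha\|\omega_0)$. The expansion of $d$ is known \cite[Lemma~5]{TB}, and we include its derivation. Write $\omega_\alpha=\omega_0+\alpha\Delta$, with $\Delta=\omega_1-\omega_0$. Since $\omega_0>0$ and $\Tr\Delta=0$, the function $d$ is smooth near $0$, with $d'(\alpha)=\Tr[\Delta(\log\omega_\alpha-\log\omega_0)]$. Thus $d(0)=d'(0)=0$. Differentiating $\log\omega_\alpha=\int_0^\infty[(1+v)^{-1}-(\omega_\alpha+v)^{-1}]\,\mathrm{d}v$ gives
\begin{align}
d''(0)=\int_0^\infty\Tr\big[\Delta(\omega_0+v)^{-1}\Delta(\omega_0+v)^{-1}\big]\,\mathrm{d}v=\eta\,,
\end{align}
because $\int_0^\infty(\lambda_i+v)^{-1}(\lambda_j+v)^{-1}\,\mathrm{d}v$ is the quotient in \eqref{eq:eta}. Hence,
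\begin{align}
d(\alpha)\sim\tfrac12\eta\alpha^2\qquad\text{as }\alpha\to0\,.
\label{eq:taylor}
\end{align}
It follows that the codes of Lemma~\ref{lem:code} satisfy
\begin{align}
D_n\sim\tfrac12\eta n\alpha^2\,,\qquad \log M\sim L^*\sqrt{nD_n}\,\log\frac1\alpha\,.
\label{eq:tradeoff}
\end{align}

Take $\alpha=n^{-\beta}$ with $\frac12<\beta<1$. Then $D_n\to0$, and the rate $\beta L^*$ is achievable. The choice $\beta=\frac23$ gives exactly \eqref{eq:ZBP}, and $\beta\to1$ gives $\Cov(\mathcal N)\geq L^*$.

For a fixed level $\delta$, take $\alpha=\gamma\sqrt{2\delta/(\eta n)}$ with $0<\gamma<1$. Then $D_n\to\gamma^2\delta<\delta$ and $\log M\sim\frac\gamma2L^*\sqrt{n\delta}\,\log n$. Letting $\gamma\to1$ gives $\Cfix(\mathcal N)\geq\frac12L^*$.
\end{proof}

\section{Energy Constraint and Converse}
\label{sec:energy}
In \cite[Sec.~V]{ZBP}, covertness is interpreted as a limit on the input energy, with Hamiltonian $\ketbra{1}$. We make this quantitative by the usual converse method for covert communication \cite{WWZ,Wang}. Given a code, let $\overline\rho_{A^n}$ be the channel input averaged over the messages, and define
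\begin{align}
\overline\rho=\frac1n\sum_{j=1}^n\overline\rho^{(j)}\,,\qquad a=\bra1\overline\rho\ket1\,,
\end{align}
where $\overline\rho^{(j)}$ is the $j$th marginal of $\overline\rho_{A^n}$. Let $J(a)$ be the mutual information $I(A_1;B)$ obtained by sending system $A$ of $\ket{\psi_a}$ through $\mathcal N_{A\to B}$.

\begin{lemma}
\label{lem:energy}
Every $(M,n,\varepsilon,\delta)$ code with $M\geq2$ and $\varepsilon\leq\frac12$ satisfies
\begin{align}
n\,d(a)\leq\delta\qquad\text{and}\qquad c(\varepsilon)\log M\leq nJ(a)\,,
\end{align}
where $c(\varepsilon)=1-\varepsilon-h(\varepsilon)/\log2$. Moreover, $J(0)=0$, and $J(a)\sim\kappa a\log(1/a)$ as $a\to0$.
\end{lemma}
The proof uses standard entropy inequalities and is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Consider a sequence of $(M,n,\varepsilon,\delta)$ codes with $M\geq2$, $\varepsilon\leq\frac12$, and $c(\varepsilon)>0$. Here $\varepsilon$ and $\delta$ may depend on $n$, and $\delta$ is bounded. Lemma~\ref{lem:energy} gives $a>0$ and $d(a)\to0$. Since $d$ is continuous on $[0,1]$ and vanishes only at $0$, we have $a\to0$. By \eqref{eq:taylor} and Lemma~\ref{lem:energy},
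\begin{align}
a\leq(1+o(1))\sqrt{\frac{2\delta}{\eta n}}\,,\qquad
c(\varepsilon)\log M\leq(1+o(1))\,\kappa na\log\frac1a\,.
\label{eq:conv}
\end{align}
Note that $a\log(1/a)$ is increasing near $0$.

For Definition~\ref{def:fixed}, keep $\varepsilon$ and $\delta$ fixed. Then \eqref{eq:conv} gives $c(\varepsilon)\log M\leq(\frac12+o(1))L^*\sqrt{n\delta}\,\log n$. Since $c(\varepsilon)\to1$ as $\varepsilon\to0$, we obtain $\Cfix(\mathcal N)\leq\frac12L^*$.

For Definition~\ref{def:vanishing}, take $\varepsilon=P_e^{(n)}$ and $\delta=D_n$. A positive rate requires $M\geq2$ for large $n$. This forces $a\geq1/(n\log^2n)$ for large $n$, since otherwise $na\log(1/a)$ would tend to zero along a subsequence, contradicting \eqref{eq:conv}. Hence $\log(1/a)\leq(1+o(1))\log n$, and \eqref{eq:conv} gives $\log M\leq(1+o(1))L^*\sqrt{nD_n}\,\log n$. Thus $\Cov(\mathcal N)\leq L^*$.
\end{proof}

\section{Summary and Discussion}
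\label{sec:summary}
We have proved the covert capacity bound of \cite{ZBP}, for the qubit depolarizing channel with $W=E_1$, from one explicit measurement and a classical random code. Equation~\eqref{eq:tradeoff} accounts for all three constants that appear above. The gain from entanglement is $\log(1/\alpha)$. This is about $\frac12\log n$ at a fixed covertness level, approaches $\frac23\log n$ in the range of $\alpha$ used in \cite{ZBP}, and approaches $\log n$ as $\alpha$ nears $1/n$.

Zlotnick, Bash, and Pereg asked whether less entanglement would suffice, noting the progress of Wang et al.~\cite{WSB} for bosonic channels. Position-based coding stores $n$ pairs for each of the $M$ messages. The present code stores $n$ pairs in total, with entanglement entropy $nh(\alpha)\sim\kappa^{-1}\log M$.

Our analysis addresses only the leading term of $\log M$, which is all that the capacity depends on; \cite[Lemma~5]{ZBP} states a smaller remainder in its range of $\alpha$. The outer code is also not explicit, although constructing one is now a purely classical problem. Finally, the step \eqref{eq:cnot} relies on the Pauli form of the noise, and we have not treated general finite-dimensional channels.

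\appendix[Proof of Lemma~\ref{lem:energy}]
\emph{Covertness.} By \eqref{eq:Willie}, Willie's output depends only on the diagonal of the input, so $\mathcal N_{A\to W}(\overline\rho)=\omega_a$. Subadditivity of the entropy and convexity of the relative entropy give
\begin{align}
\delta\geq D_n\geq\sum_{j=1}^nD\big(\mathcal N_{A\to W}(\overline\rho^{(j)})\,\big\|\,\omega_0\big)\geq n\,d(a)\,.
\end{align}

\emph{Code size.} For a channel $\mathcal M$, let $I(\rho,\mathcal M)$ be the mutual information between its output and a reference system that purifies the input $\rho$. We use two standard facts \cite{AC,BSST}: $I(\rho,\mathcal M)$ is concave in $\rho$, and $I(\rho_{A^n},\mathcal M^{\otimes n})\leq\sum_jI(\rho^{(j)},\mathcal M)$, where $\rho^{(j)}$ are the marginals of $\rho_{A^n}$.

Let $U$ be a classical register that holds the message. It is independent of $T_B$, so Fano's inequality and data processing give
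\begin{align}
(1-\varepsilon)\log M-h(\varepsilon)\leq I(U;B^nT_B)=I(U;B^n|T_B)\leq I(UT_B;B^n)\,.
\end{align}
The left-hand side is at least $c(\varepsilon)\log M$, as $M\geq2$. The systems $UT_B$ are part of a purifying reference for $\overline\rho_{A^n}$. By data processing and the two facts above,
\begin{align}
I(UT_B;B^n)\leq I(\overline\rho_{A^n},\mathcal N_{A\to B}^{\otimes n})\leq nI(\overline\rho,\mathcal N_{A\to B})\,.
\end{align}
The channel $\mathcal N_{A\to B}$ commutes with conjugation by $Z$, so $\overline\rho$ and $Z\overline\rho Z$ give the same mutual information. Their average is $\varphi_a$, and concavity yields $I(\overline\rho,\mathcal N_{A\to B})\leq I(\varphi_a,\mathcal N_{A\to B})=J(a)$.

\emph{Low energy.} The state $\ket{\psi_0}$ is a product, so $J(0)=0$. The asymptotics of $J$ were computed in \cite[Appendix~C]{ZBP}, and they also follow from \eqref{eq:cnot} with $z=1$ and $\alpha=a$. Before the CNOT gate, $H(A_1)=h(a)$ and $H(B)=h(p-(1-q)a)=h(p)+O(a)$. The gate preserves $H(A_1B)$ and leaves the classical bit $x$ in $B$. Given $x=1$, the bit $y$ is uniform, and $A_1$ is in the state $\varphi_a$. Given $x=0$, the state of $A_1$ has diagonal $(1-a,a)$ and off-diagonal entries $r\sqrt{a(1-a)}$. Its determinant is $(1-r^2)a(1-a)$, so its smaller eigenvalue is $\lambda=(1-r^2)a+O(a^2)$. Therefore, $H(A_1B)=h(p)+(1-p)h(a)+p\,h(\lambda)$, and
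\begin{align}
J(a)=p\,[h(a)-h(\lambda)]+O(a)=pr^2a\log\frac1a+O(a)\,.
\end{align}
Since $pr^2=\kappa$, the lemma follows. \hfill$\square$

\end{document}
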